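# Elimination of Location and the Independence Property in Componentwise Dispersion Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The componentwise dispersion estimator of Ma and Genton (2001) avoids location estimation by using pairwise differences. As a consequence, it assigns zero population covariance to independent variables, however skewed. We ask whether any other kind of scale can achieve this, and show that a regular one cannot. Regularity means positivity and weak continuity at distributions with a Gaussian convolution factor, and analytic dependence on the variance of Gaussian noise added to a bounded variable. For a regular scale, the resulting covariance vanishes under independence if and only if the scale is a function of the distribution of pairwise differences. Necessity is proved at continuity points of the scale, under a tail condition that covers all distributions with a finite mean. A counterexample with 50% breakdown point shows that analyticity cannot be dropped. We then show that the restriction to differences costs nothing in optimal B-robustness at the Gaussian model: each of Hampel's optimal influence functions is attained by a scale based on differences, with 50% breakdown point. One such scale improves on $Q_n$ in both Gaussian efficiency and gross-error sensitivity.

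*AMS subject classifications:* 62H12; 62G35; 60E10.

*Key words and phrases:* componentwise; homometric distributions; independence property; influence function; scale functional.

## 1. INTRODUCTION

A zero entry of a covariance matrix is meaningful because independent variables are uncorrelated. Independent component analysis, observational regression and graphical modeling all rely on this implication. Many robust dispersion matrices violate it when the variables are skewed (Nordhausen and Tyler, 2015).

In the componentwise approach, a covariance is computed from the scales of a sum and of a difference (Gnanadesikan and Kettenring, 1972). Ma and Genton (2001) chose for this purpose the scale $Q_n$ of Rousseeuw and Croux (1993), a quantile of the pairwise distances, and presented the elimination of location as their central idea. Their covariance functional does vanish under independence. It is natural to ask whether their way of eliminating location is the only one with this effect and, if so, what it costs.

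Earlier work gives sufficiency. Oja, Sirkiä and Eriksson (2006) proved that an affine equivariant scatter matrix applied to pairwise differences is diagonal under independence. Nordhausen and Tyler (2015) asked about the converse for such matrices. We study the converse for componentwise matrices, which are not affine equivariant, so our results do not settle their question as posed. For the componentwise construction, Virta (2018, revised version, Corollary 4) showed under a continuity condition that only the standard deviation has a square that is a quadratic form in all linear combinations. Vanishing under independence is a much weaker requirement, and to our knowledge the scales that meet it have not been characterized.

In this paper, we characterize them within a regular class that contains the usual quantile scales and monotone M-scales. The main tool is an approximation lemma for two distributions whose characteristic functions have the same modulus. It is a probabilistic counterpart of the factorization theorem of Rosenblatt and Seymour (1982) for finitely supported measures; see also Rosenblatt (1984). Section 2 recalls the componentwise functionals. Section 3 contains the characterization and examines its hypotheses. Section 4 constructs scales based on differences with a prescribed Gaussian influence function, and Section 5 compares one of them with $Q_n$. Proofs are collected in Section 7.

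The following notation is used throughout. The characteristic function of a law $F$ is $\phi_F$, and $\check F$ is the reflection of $F$ about 0. The same accent is used for functions and signed measures. The law $N(0,v)$ is $\Phi_v$, its density is $g_v$, and $Z$ has law $\Phi=\Phi_1$. An independent copy of $X$ is $X'$. Continuity of a functional always refers to weak convergence.

## 2. COMPONENTWISE DISPERSION FUNCTIONALS

A *scale functional* assigns to every law on $\mathbb R$ a finite number $S\ge0$, with $S(aX+b)=|a|S(X)$. Put $\alpha=S(X)$, $\beta=S(Y)$ and, when these are positive, $S_\pm=S(X/\alpha\pm Y/\beta)$. The covariance and correlation of Ma and Genton (2001), for a general $S$, are

$$
\gamma_S(X,Y)=\frac{\alpha\beta}{4}\,(S_+^2-S_-^2),\qquad
\rho_S(X,Y)=\frac{S_+^2-S_-^2}{S_+^2+S_-^2}. \tag{1}
$$

We say that $S$ has the *independence property* if $\gamma_S(X,Y)=0$ for independent $X$ and $Y$. This amounts to

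$$
S(X+Y)=S(X-Y) \tag{2}
$$

for independent $X$ and $Y$ that satisfy $S(X)=S(Y)>0$.

The *difference law* of $F$ is the law $F*\check F$ of $X-X'$. Its characteristic function is $|\phi_F|^2$. Two laws are *homometric* if they have the same difference law. For independent $X$ and $Y$, the laws of $X+Y$ and $X-Y$ are homometric. Hence every function of the difference law satisfies (2). An example is the functional behind $Q_n$,

$$
Q(X)=d\,\inf\{r\ge0: P(|X-X'|\le r)\ge 1/4\},
$$

where $d\approx2.219$ makes $Q(\Phi)=1$.

Avoiding an explicit location estimate is not enough. Let $X$ and $Y$ be independent Bernoulli(1/3) variables, each with independent $N(0,v)$ noise added, and let $v\to0$. Then $X-Y$ has mass $5/9$ near 0, whereas $X+Y$ has masses $4/9,4/9,1/9$ near $0,1,2$. Thus $\rho_S\to1$ when $S$ is the median absolute deviation (MAD). The same happens for two location-free scales: the length of the shortest half, and $\operatorname{med}_X\operatorname{med}_{X'}|X-X'|$.

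## 3. NECESSITY OF PAIRWISE DIFFERENCES

### 3.1. *Regular Scale Functionals*

Let $\mathcal G$ be the set of laws $F*\Phi_v$, with $F$ arbitrary and $v>0$. We call $S$ *regular* if:

**(R1)** $S$ is positive and continuous at every law in $\mathcal G$;

**(R2)** for every compactly supported $F$, the function $v\mapsto S(F*\Phi_v)$ is real analytic on $(0,\infty)$.

Condition (R2) requires no smoothness of the score function. Let $F$ have compact support, let the $X_i$ be independent with law $F*\Phi_v$, and let $\chi$ be bounded and measurable. Then

$$
E\,\chi\big((X_1-\mu)/s,\dots,(X_m-\mu)/s\big)
$$

is analytic in $(\mu,s,v)$, because the density of $(X_i-\mu)/s$ extends holomorphically in these parameters with a Gaussian bound. By the analytic implicit function theorem, (R2) holds for any scale obtained by solving finitely many such equations in turn, each with a nonzero derivative in its unknown. This covers $Q$, the MAD, the interquartile range, and M-scales about the median with a bounded continuous score that is nondecreasing in $|x|$. These scales also satisfy (R1).

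Let $\mathcal T$ be the set of laws whose characteristic function is locally absolutely continuous with a locally square integrable derivative. It contains every law with a finite mean, and also the Cauchy law.

**PROPOSITION 1.** *For a regular scale functional $S$, the following are equivalent.*

*(a) $\gamma_S(X,Y)=0$ for all independent $X,Y$ with laws in $\mathcal G$.*

*(b) Equation (2) holds for all independent $X,Y$ such that $S$ is continuous at the laws of $X+Y$ and $X-Y$.*

*(c) $S(F_1)=S(F_2)$ whenever $F_1,F_2\in\mathcal T$ are homometric and $S$ is continuous at both.*

There are two obstacles to deriving (c) from (a). Condition (a) concerns only summands of equal scale. Moreover, two homometric laws need not be the laws of a sum and a difference of independent variables. The proof represents them approximately in this way with *signed* summands. Added Gaussian noise makes the summands positive and equalizes their scales. The noise is then removed by analytic continuation.

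### 3.2. *Scale Functionals That Are Only Continuous*

Without analyticity, a local form of necessity remains if (2) is assumed for summands of any scale.

**PROPOSITION 2.** *Suppose that (2) holds for all independent $X,Y$. Let $(F_u)_{0\le u\le1}$ be a weakly continuous path of mutually homometric laws, with finite variance and with characteristic functions that have no real zeros. If $S$ is continuous at $F_0$ and $F_1$, then $S(F_0)=S(F_1)$.*

The global statement, however, fails.

**PROPOSITION 3.** *There is a scale functional $S$ with $Q\le S\le2Q$, continuous wherever $Q$ is, that satisfies (2) for all independent $X,Y$ and takes different values at two homometric finite Gaussian mixtures.*

This functional satisfies (R1) and has the 50% breakdown point of $Q$. Thus (R2) cannot be removed from Proposition 1.

## 4. PROPERTIES OF SCALES BASED ON DIFFERENCES

Proposition 1 appears to impose a loss. An M-scale of the differences with bounded score $\chi$ has a Gaussian influence function that is an affine function of $E\chi(x-Z)$, and hence is analytic in $x$. The optimal B-robust influence functions are clipped parabolas (Hampel *et al.*, 1986, Chapter 2), so no such M-scale attains them. Other functions of the difference law do.

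### 4.1. *Definition and Breakdown Point*

Let $W$ be a finite signed measure on $[0,\infty)$ with $\int\log(2+t)\,|W|(dt)<\infty$. Suppose that

$$
\psi(x)=\int\cos(tx)\,W(dt)\quad\text{satisfies}\quad E\psi(Z)=0,\quad EZ^2\psi(Z)=1. \tag{3}
$$

The last two conditions are the usual ones for the influence function of a Fisher consistent scale. Define

$$
S_\psi(F)=Q(F)\exp\left\{\int\big|\phi_F\big(t/Q(F)\big)\big|\,W(dt)\right\}, \tag{4}
$$

with $S_\psi(F)=0$ if $Q(F)=0$. The sample version uses $Q_n$ and the empirical characteristic function.

Formula (4) combines two known ideas: scale estimation from the characteristic function (Markatou, Horowitz and Lenth, 1995) and one-step correction of an initial scale (Rousseeuw and Croux, 1994). Taking $|\phi_F|$ rather than its square undoes the Gaussian smoothing caused by differencing.

The functional $S_\psi$ depends only on the difference law, so it satisfies (2) for all independent $X,Y$. The ratio $S_\psi/Q$ lies between $e^{-\|W\|}$ and $e^{\|W\|}$, where $\|W\|$ is the total variation. The same bounds hold in every sample. The breakdown point is therefore that of $Q_n$, namely 50%.

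### 4.2. *Influence Function and Asymptotic Variance*

**PROPOSITION 4.** *Under (3), $S_\psi(\Phi)=1$ and the influence function of $S_\psi$ at $\Phi$ is $\psi$.*

*Further, let $\hat\gamma,\hat\rho$ be the sample versions of (1) based on $S_\psi$, computed from $n$ independent bivariate Gaussian observations with standard deviations $\sigma_X,\sigma_Y$, covariance $\gamma$ and correlation $\rho\in(-1,1)$. Let $\bar\psi_\pm$ be the sample average of $\psi$ at $X/\sigma_X\pm Y/\sigma_Y$, standardized by its true mean and variance. Then*

$$
\begin{aligned}
\hat\gamma-\gamma&=\sigma_X\sigma_Y\big[(1+\rho)\bar\psi_+-(1-\rho)\bar\psi_-\big]+o_P(n^{-1/2}),\\
\hat\rho-\rho&=(1-\rho^2)\big[\bar\psi_+-\bar\psi_-\big]+o_P(n^{-1/2}).
\end{aligned} \tag{5}
$$

*Both estimators are asymptotically normal. With $V=E\psi^2(Z)$, their asymptotic variances are $2V(\sigma_X^2\sigma_Y^2+\gamma^2)$ and $2V(1-\rho^2)^2$.*

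A clipped parabola is a constant plus a combination of at most two functions of the form

$$
(c^2-x^2)_+=\frac4\pi\int_0^\infty\cos(tx)\,\frac{\sin ct-ct\cos ct}{t^3}\,dt .
$$

The corresponding $W$ has an atom at 0 and a bounded density of order $t^{-2}$ at infinity. This gives:

**COROLLARY 1.** *Every optimal B-robust influence function for scale at the Gaussian model, that is, every normalized clipped parabola, is attained by a scale with the independence property and 50% breakdown point.*

## 5. COMPARISONS

Put $p=2(1-\Phi(c))$, $m_2=1-p-2cg_1(c)$ and $m_4=3m_2-2c^3g_1(c)$. Huber's choice of $\psi$ and its variance are

$$
\psi(x)=\frac{\min(x^2,c^2)-m_2-c^2p}{2m_2},\qquad
V=\frac{m_4+c^4p-(m_2+c^2p)^2}{4m_2^2}.
$$

Table I evaluates these formulas at $c=1.9$. The other rows follow from Rousseeuw and Croux (1993).

**TABLE I.** Three Scales with 50% Breakdown Point, at the Gaussian Model

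| Scale | Independence property | $2V$ | Efficiency | Inf and sup of the influence function |
|---|---|---|---|---|
| MAD | no | 2.72 | 0.37 | $-1.167,\ 1.167$ |
| $Q_n$ | yes | 1.215 | 0.82 | $-0.809,\ 2.069$ |
| $S_\psi$, $c=1.9$ | yes | 1.162 | 0.86 | $-0.650,\ 1.954$ |

The summands in (5) have the form of the influence functions (9) and (11) of Ma and Genton (2001). The range of $\psi$ lies strictly inside the range of the influence function of $Q$. Hence, for every $\rho\in(-1,1)$, both estimators based on $S_\psi$ have a smaller asymptotic variance and a smaller gross-error sensitivity than those based on $Q_n$. This comparison is asymptotic and local. It does not cover small samples or the bias under heavy contamination.

## 6. CONCLUSION

For regular scales, at continuity points in $\mathcal T$, pairwise differences are necessary as well as sufficient for a componentwise covariance to vanish under independence. The device used by Ma and Genton (2001) is therefore forced by this requirement. Their particular scale is not forced: differences are compatible with the whole optimal trade-off between Gaussian efficiency and gross-error sensitivity, at 50% breakdown point. We do not know whether the restriction to $\mathcal T$ can be removed.

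## 7. PROOFS

### 7.1. *Proof of Proposition 1*

Call two bounded real functions $(a,b)$ an *admissible pair* if:

- both have integral 1;
- for some $0<M<R$, both vanish for $|x|>R$ and are positive for $M<|x|\le R$;
- $a*b\ge0$ and $a*\check b\ge0$.

The functions themselves may take negative values. We identify densities with the laws they define.

**LEMMA 1.** *If $F_1,F_2\in\mathcal T$ are homometric, there are admissible pairs $(a_k,b_k)$ with $a_k*b_k\to F_1$ and $a_k*\check b_k\to F_2$ weakly.*

*Proof.* Write $\phi_j=\phi_{F_j}$. Multiplying both by the characteristic function $(1-|t|/T)_+$ preserves homometry, and the new laws tend to $F_j$ as $T\to\infty$. We may therefore assume that $\phi_j$ has compact support and belongs to the Sobolev space $H^1(\mathbb R)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, any $u\in H^1$ is the Fourier transform of a function with $L^1$ norm at most $C\|u\|_{H^1}$. That function is real if $u(-t)=\overline{u(t)}$.

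*Step 1: signed factors.* We first cut off near the zeros, a standard device of spectral synthesis. Let $r=|\phi_1|=|\phi_2|$ and $k_\varepsilon=\min\{1,(r/\varepsilon-1)_+\}$, where $0<\varepsilon<1/2$. Since $|r'|\le|\phi_j'|$ almost everywhere,

$$
\big|(\phi_j-k_\varepsilon\phi_j)'\big|\le3|\phi_j'|\,1\{r<2\varepsilon\}.
$$

Also $\phi_j'=0$ almost everywhere on $\{r=0\}$. Dominated convergence gives $k_\varepsilon\phi_j\to\phi_j$ in $H^1$.

The compact set $\{t\ge0:r(t)\ge\varepsilon\}$ is covered by finitely many disjoint compact intervals of $[0,\infty)$ on which $r>0$. On each of them choose a real $H^1$ function $\theta$ with $e^{2i\theta}=\phi_1/\phi_2$, taking $\theta(0)=0$. Interpolate linearly and extend $\theta$ to an odd, compactly supported function in $H^1$.

Then $k_\varepsilon\phi_1e^{-i\theta}$ and $e^{i\theta}$ are the Fourier transforms of finite real measures $A$ and $B$ of total mass 1. The transforms of $A*B$ and $A*\check B$ are $k_\varepsilon\phi_1$ and $k_\varepsilon\phi_2$. Take $\varepsilon$ small, then truncate and renormalize $A$ and $B$. For any $\delta>0$, this yields compactly supported real measures $A,B$ of mass 1 such that, in total variation,

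$$
P_1=A*B,\qquad P_2=A*\check B,\qquad \|P_j-F_j\|\le\delta .
$$

*Step 2: positivity of the products.* Let $c_\eta$ be the Cauchy density with scale $\eta>0$. It satisfies

$$
\frac1{2(1+y^2/\eta^2)}\le\frac{c_\eta(x-y)}{c_\eta(x)}\le2(1+y^2/\eta^2). \tag{6}
$$

Fix $\eta$, and choose $L$ with $F_j([-L,L])\ge1/2$ for $j=1,2$. For $\delta\le1/4$, the positive part $P_j^+$ gives mass at least $1/4$ to $[-L,L]$. By (6), $P_j^+*c_{2\eta}\ge\kappa c_{2\eta}$, where $\kappa>0$ depends only on $L$ and $\eta$.

The positive measure $N=(P_1^-+P_2^-)/\kappa$ has compact support and mass $\nu\le2\delta/\kappa$. Take $\delta$ so small that $\nu<1$, and put

$$
K=(1-\nu)\sum_{m\ge0}N^{*m}.
$$

This is a probability law with a finite second moment, and $\|K-\delta_0\|\le2\nu$. Moreover,

$$
P_j*K*c_{2\eta}\ \ge\ \kappa\,(\delta_0-N)*K*c_{2\eta}=\kappa(1-\nu)c_{2\eta}>0 .
$$

Set $a=A*K*c_\eta$ and $b=B*c_\eta$. Then $a*b$ and $a*\check b$ are these two positive densities. They tend to $F_1$ and $F_2$ as first $\delta\to0$ and then $\eta\to0$.

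By (6) and dominated convergence, $a/c_\eta$ and $b/c_\eta$ are bounded and tend to 1 at infinity. We can thus choose $M$ such that $a$ and $b$ are positive for $|x|>M$ and have positive integrals over $[-M,M]$.

*Step 3: compact support.* Keep $a,b,M$ fixed. For $R\ge2M$, let $a_R,b_R$ be the restrictions of $a,b$ to $[-R,R]$, and put

$$
e(x)=R^{-5/4}(1-|x|/R)_+,\qquad \tilde a=a_R+e,\qquad\tilde b=b_R+e .
$$

Then $\tilde a\to a$ and $\tilde b\to b$ in $L^1$ as $R\to\infty$. We claim that $\tilde a*\tilde b\ge0$ for large $R$.

If $|x|>R+M$, the product $\tilde a(y)\tilde b(x-y)$ can be nonzero only when $|y|>M$ and $|x-y|>M$. It is then nonnegative.

If $|x|\le R+M\le3R/2$, we use three uniform estimates.

- Since $a*b\ge0$ and both $|a-a_R|$ and $|b-b_R|$ are $O(R^{-2})$, we have $a_R*b_R\ge-CR^{-2}$.
- Since $e\ge0$ has Lipschitz constant $R^{-9/4}$, we have $a_R*e(x)\ge\int_{-M}^Ma(y)e(x-y)\,dy\ge-CR^{-9/4}$. The same holds for $b_R*e$.
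- Direct integration gives $e*e(x)\ge R^{-3/2}/48$.

The last term dominates, which proves the claim. Since $e$ is even, the argument applies equally with $\tilde b$ reflected. Dividing $\tilde a$ and $\tilde b$ by their integrals gives an admissible pair, and a diagonal choice of the parameters completes the proof. ∎

**LEMMA 2.** *If $(a,b)$ is admissible, then $a*g_s$ and $b*g_s$ are positive for all sufficiently large $s$.*

*Proof.* Let $\ell_a(\lambda)=\int e^{\lambda y}a(y)\,dy$. The product $\ell_a\ell_b$ is the moment generating function of a probability law, so it has no real zero. As $\ell_a(0)=1$, we get $\ell_a>0$ on $\mathbb R$.

Since $a$ is positive near both ends of its support, $\ell_a/\ell_{|a|}\to1$ as $|\lambda|\to\infty$. Hence $\ell_a\ge\kappa\,\ell_{|a|}$ on $\mathbb R$ for some $\kappa>0$. It follows that

$$
\frac{a*g_s(x)}{g_s(x)}=\int e^{xy/s}e^{-y^2/(2s)}a(y)\,dy\ \ge\ \Big(\kappa-\frac{R^2}{2s}\Big)\ell_{|a|}(x/s),
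$$

which is positive for large $s$. The proof for $b$ is the same. ∎

*(a) implies (c).* Let $(a,b)$ be admissible. By Lemma 2, there is $s_1$ such that $a*g_s$ and $b*g_s$ are laws in $\mathcal G$ for all $s\ge s_1$. By (R1), the functions $\alpha(s)=S(a*g_s)$ and $\beta(s)=S(b*g_s)$ are positive and continuous on $[s_1,\infty)$. By equivariance and continuity at $\Phi$, both are asymptotic to $S(\Phi)\sqrt s$.

For every large $v$, the function $\alpha(s)-\beta(v-s)$ is therefore negative at $s=s_1$ and positive at $s=v-s_1$. Choose a zero $s$ in between. Apply (a) to independent variables with densities $a*g_s$ and $b*g_{v-s}$. Their scales are equal, so

$$
S(a*b*g_v)=S(a*\check b*g_v). \tag{7}
$$

The laws $a*b$ and $a*\check b$ have compact support. By (R2), both sides of (7) are analytic in $v$, so (7) holds for all $v>0$. Apply this to the pairs $(a_k,b_k)$ of Lemma 1 with $v=1/k$. Continuity of $S$ at $F_1$ and $F_2$ gives $S(F_1)=S(F_2)$.

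*(c) implies (b).* Truncate $X$ and $Y$ at level $k$, and add independent $N(0,1/k)$ noise to each. The resulting sum and difference have homometric laws in $\mathcal G\cap\mathcal T$, so their scales agree. Let $k\to\infty$.

*(b) implies (a).* The laws of $X/\alpha\pm Y/\beta$ belong to $\mathcal G$, where $S$ is continuous. ∎

### 7.2. *Proof of Proposition 2*

The laws $F_u$ form a tight family with a common variance, so their second moments are bounded. Write $\phi_{F_u}=re^{i\theta_u}$, where $r>0$ and $\theta_u$ is real, odd and continuous. On compact sets, the $\theta_u$ are bounded in $C^2$ and depend continuously on $u$ in the uniform norm.

Fix $T$. Let $K_T$ be the law with characteristic function $(1-|t|/T)_+$, and let $\zeta$ be a smooth, even, compactly supported function equal to 1 on $[-T,T]$. Then $i\zeta\theta_u$ is the Fourier transform of a real odd function $f_u$. We have $|f_u(x)|\le C/(1+x^2)$, and $u\mapsto f_u$ is continuous in the uniform norm.

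Put $\lambda(x)=\min\{\eta,2C/(1+x^2)\}$, with $\eta>0$ so small that $\int\lambda\le1/T$. Choose $0=u_0<\dots<u_m=1$ such that the functions $h_k=f_{u_{k+1}}-f_{u_k}$ satisfy $|h_k|\le\lambda$.

Denote by $\Pi(\lambda)$ the compound Poisson law with Lévy density $\lambda$, and let $G_k=F_{u_k}*K_T$. We have

$$
G_k*\Pi(\lambda)=\big[G_k*\Pi(\lambda-h_k^-)\big]*\Pi(h_k^-).
$$

Since $h_k$ is odd, the reflection of $\Pi(h_k^-)$ is $\Pi(h_k^+)$. Reflecting the last factor thus produces $G_k*\Pi(\lambda+h_k)$. A comparison of characteristic functions shows that this law is $G_{k+1}*\Pi(\lambda)$.

By (2), $S(G_k*\Pi(\lambda))$ does not depend on $k$. As $T\to\infty$, $K_T*\Pi(\lambda)\to\delta_0$. Continuity at $F_0$ and $F_1$ gives the result. ∎

### 7.3. *Proof of Proposition 3*

Let $q(z)=2-z+3z^2$, which is irreducible over $\mathbb R$. Let $H_0$ and $H_1$ be the laws with generating functions

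$$
\frac{(1+2z)q(z)}{12}=\frac{2+3z+z^2+6z^3}{12},\qquad
\frac{(2+z)q(z)}{12}=\frac{4+5z^2+3z^3}{12}.
$$

They have the same difference law $D$, and they are not related by translation or reflection.

Any law with difference law $D$ has a translate supported on $\{0,1,2,3\}$, with a cubic generating function. By unique factorization, this cubic is proportional to the product of $1+2z$ or its reversal with $q$ or its reversal. So the law is a translate of $H_0,\check H_0,H_1$ or $\check H_1$. Also, $H_0$ is not a convolution of two nondegenerate laws, since one generating function would then be proportional to $q$.

Let $\pi$ be the Prokhorov metric, and let $d_j(G)$ be the distance from $G$ to the closed set of translates of $H_j$ and $\check H_j$. We use shift compactness: if $G_n*G_n'$ is tight, then $G_n$ and $G_n'$ are tight after opposite translations (Parthasarathy, 1967, Theorem III.2.2). It has two consequences.

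(i) *For some $r>0$, no laws $G,G'$ satisfy both $d_0(G*G')\le r$ and $d_1(G*\check G')\le r$.* Otherwise, after translations, a simultaneous reflection and passage to a subsequence, we obtain limits with $G*G'=H_0$ and $d_1(G*\check G')=0$. One factor is degenerate, so $d_1(H_0)=0$, a contradiction. Taking $G'=\delta_0$ shows that the closed sets $U_j=\{d_j\le r\}$ are disjoint.

(ii) *For some $\delta>0$, $\pi(G*\check G,D)\le\delta$ implies $G\in U_0\cup U_1$.* Otherwise a limit of translates would have difference law $D$ and lie at distance at least $r$ from all the laws listed above.

Define

$$
J(G)=\big(1-\pi(G*\check G,D)/\delta\big)_+\,1\{G\in U_0\}.
$$

By (ii) and the disjointness of $U_0$ and $U_1$, $J$ is continuous. It is invariant under translation and reflection, and $J(H_0)=1$, $J(H_1)=0$. By (i) and (ii), $J(G*G')=J(G*\check G')$ for all $G,G'$.

When $P(X=X')<1/2$, let $m(X)>0$ solve $E\exp\{-(X-X')^2/m^2\}=1/2$. This is a continuous, scale equivariant function of the difference law. Its domain is open. It contains every law with $Q>0$, and also $H_0$ and $H_1$, for which $P(X=X')=50/144$. Put

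$$
S(X)=Q(X)\big\{1+J\big(m(H_0)X/m(X)\big)\big\},
$$

with $S=0$ when $Q=0$. Equivariance, the bounds, continuity and (2) follow from the properties just established.

Finally, $Q$ takes the same positive value at $H_0*\Phi_v$ and $H_1*\Phi_v$. As $v\to0$, the ratio $S/Q$ tends to 2 at the first law and to 1 at the second. ∎

### 7.4. *Proof of Proposition 4*

Let $\phi(t)=e^{-t^2/2}$ and $\Lambda(q)=\int\phi(t/q)\,W(dt)=E\psi(Z/q)$. The function $\Lambda$ is smooth. By (3), $\Lambda(1)=0$ and $\Lambda'(1)=E(1-Z^2)\psi(Z)=-1$. Hence $S_\psi(\Phi)=1$, and

$$
\log q+\Lambda(q)=O\big((q-1)^2\big). \tag{8}
$$

For $F_\varepsilon=(1-\varepsilon)\Phi+\varepsilon\delta_x$, we have $q=Q(F_\varepsilon)=1+O(\varepsilon)$. The quotient

$$
\big(|\phi_{F_\varepsilon}(t/q)|-\phi(t/q)\big)/\varepsilon
$$

is bounded by 2 in absolute value. As $\phi(t)>0$, it tends to $\cos(tx)-\phi(t)$. Dominated convergence and (8) give $\log S_\psi(F_\varepsilon)=\varepsilon\psi(x)+o(\varepsilon)$.

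For (5), write the observations as an affine image of independent standard bivariate Gaussian vectors $\xi_i$. For a unit vector $\omega$, let $q_n(\omega)$ and $s_n(\omega)$ be the sample versions of $Q$ and $S_\psi$ at the data $\omega^T\xi_i$.

Strips in the plane form a Vapnik–Chervonenkis class. The empirical law of the differences $\xi_i-\xi_j$ is therefore within $O_P(n^{-1/2})$ of its expectation, uniformly over strips (Nolan and Pollard, 1988). Since $|Z-Z'|$ has a positive density, it follows that

$$
\sup_\omega|q_n(\omega)-1|=O_P(n^{-1/2}).
$$

For $y\in\mathbb R^2$, put $\Delta_n(y)=n^{-1}\sum_j\exp(iy^T\xi_j)-e^{-|y|^2/2}$. The real and imaginary parts of the summands are bounded, and are Lipschitz in $y$ with constant $|\xi_j|$. The bracketing bounds for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) show that $\sqrt n\,\Delta_n$ is asymptotically equicontinuous on compact sets, and that

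$$
E\sup_{|y|\le2t}\sqrt n\,|\Delta_n(y)|\le C\sqrt{\log(2+t)}. \tag{9}
$$

For fixed $T$, uniformly in $\omega$ and $t\le T$, we obtain

$$
\big|\phi(t/q_n)+\Delta_n(t\omega/q_n)\big|-\phi(t/q_n)=\operatorname{Re}\Delta_n(t\omega)+o_P(n^{-1/2}).
$$

For $t>T$ and $q_n\ge1/2$, both the left side and $\operatorname{Re}\Delta_n(t\omega)$ are bounded in absolute value by $\sup_{|y|\le2t}|\Delta_n(y)|$. By (9), the integral of this bound against $|W|$ over $t>T$, multiplied by $\sqrt n$, has an expectation that tends to 0 as $T\to\infty$, uniformly in $n$. Together with (8), this gives

$$
\log s_n(\omega)=\frac1n\sum_i\psi(\omega^T\xi_i)+o_P(n^{-1/2})\quad\text{uniformly in }\omega. \tag{10}
$$

The same splitting at $T$ shows that $\sqrt n$ times the average in (10) is asymptotically equicontinuous in $\omega$.

Let $\alpha,\beta$ now be the sample scales of $X$ and $Y$. By (10), $u=\sigma_X/\alpha$ and $w=\sigma_Y/\beta$ equal $1+O_P(n^{-1/2})$. With its coefficients held fixed, $X/\alpha\pm Y/\beta$ has variance $\tau_\pm^2=u^2+w^2\pm2\rho uw$. Its direction converges to that of $X/\sigma_X\pm Y/\sigma_Y$. By (10) and equicontinuity, its squared sample scale is

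$$
\tau_\pm^2\big\{1+2\bar\psi_\pm+o_P(n^{-1/2})\big\}.
$$

We also have $\tau_\pm^2\to2(1\pm\rho)$ in probability, and

$$
\frac{\alpha\beta}4(\tau_+^2-\tau_-^2)=\gamma,\qquad
\frac{\tau_+^2-\tau_-^2}{\tau_+^2+\tau_-^2}=\frac{2\rho uw}{u^2+w^2}=\rho+O_P(n^{-1}).
$$

Substitution in (1) gives (5). The variables $X/\sigma_X\pm Y/\sigma_Y$ are independent, so $\bar\psi_+$ and $\bar\psi_-$ are independent, each with mean 0 and variance $V/n$. The central limit theorem completes the proof. ∎
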